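# Bandits with Persistent Rewards: Sharp Exponents for the Cost of Waiting

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic bandit with persistent rewards, each pull pays out over the following $H$ rounds. When the total reward of a pull is scaled to $[0,1]$, known regret bounds contain a waiting cost that is linear in $H$ in the worst case. We show that this cost is governed by how many modes describe the spread of the reward over time.

Consider $N$ rounds and $2\le K<H$ arms. Suppose that the mean payout curve of every arm obeys an unknown linear recurrence of order $n$ with roots in the closed unit disc. Then, up to logarithmic factors, the minimax regret is
$$\min\Big\{N,\ \sqrt{KN}+H\,(K/H)^{1/(4n-1)}\Big\}.$$
If the payouts come from a hidden Markov chain with $n$ states and a terminal state, the exponent becomes $1/(4n-2)$. A single policy attains all these rates without knowing $n$ or which assumption holds. For fixed $K$ and $H\le N\le H^{3/2}$, the minimax regret in either model is $o(H)$ if and only if $n=o(\log H)$. The results are statistical, and no claim is made about running time.

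## 1 Introduction

Many decisions pay slowly. A subscription brings fees until it is cancelled, and a therapy affects a patient for years. Meanwhile new customers and patients keep arriving, and each needs a decision before the earlier ones can be judged.

Agostini (2020) formalized this situation as the Multi-Armed Bandit with Persistent Reward (MAB-PR). The experiments in that thesis showed that the benefit of unfinished reward streams depends strongly on how the reward is spread over time. The thesis closes by asking for a theory of this dependence, for strategies that exploit it, and for criteria that say when partial information is worth using.

We answer these questions in the minimax sense. Existing MAB-PR algorithms learn about a given stage of the reward stream only after some stream has reached it. They therefore pay a cost proportional to the stream length $H$ whenever the late stages decide which arm is best. Our policy predicts stages that no stream has reached yet. It uses no prior, no historical data and no observed state.

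The relevant parameter is the *order* $n$ of the mean payout curve, which is at most $H$ in every instance. We prove three results about it.

- **Sharp exponents.** Up to logarithmic factors, the minimax waiting cost is $H(K/H)^{1/(4n-1)}$ for curves of order $n$. It is $H(K/H)^{1/(4n-2)}$ for hidden Markov streams with $n$ states and a terminal state.
- **Adaptation.** One policy attains all of these rates at once. Not knowing the model costs at most logarithmic factors.
- **A threshold.** For fixed $K$ and $H\le N\le H^{3/2}$, regret $o(H)$ can be guaranteed exactly when $n=o(\log H)$.

### 1.1 Paper Structure

- Section 2 illustrates the problem and reviews related work.
- Section 3 defines the model and the performance measures.
- Section 4 presents the algorithms and their guarantees.
- Section 5 proves the lower bounds and derives the minimax rates.
- Section 6 discusses limitations and open questions.

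## 2 Preliminaries

### 2.1 The Waiting Dilemma

A seller compares two subscription offers with contracts of $H$ rounds.

- Under the first, $15/16$ of the customers cancel with probability $5/H$ per round, and the others with probability $25/H$.
- Under the second, $5/8$ of the customers cancel with probability $10/H$ per round, and the others never cancel.

For large $H$, the first offer collects about 19% of the possible fees and the second about 44%. Yet the cancellation rates have the same mean and variance under both offers, so the two look alike for a long time.

Waiting for contracts to end takes $H$ rounds, while deciding too early risks choosing the wrong offer. Our results show that the right waiting time in this example is of order $H^{5/6}$, up to logarithmic factors.

### 2.2 Related Works

**Persistent and delayed rewards.** In our normalization, Theorems 2 and 3 of Agostini (2020) give regret $O(\sum_j \ln N/\Delta_j+H\sum_j\Delta_j)$, where the $\Delta_j$ are the suboptimality gaps. The delayed analysis of Joulani et al. (2013) gives the same order. Romano et al. (2022) and van den Broek et al. (2023) improve the logarithmic term under assumptions on groups of payouts. Their additive terms are proportional to $H$ or to the mean position of the reward in the stream.

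Lancewicki et al. (2021) obtain an additive term of order $H$ for a fixed delay $H$. When the reward equals the duration, Schlisselberg et al. (2024) replace $H$, up to logarithms, by the second largest mean duration. They also prove a matching lower bound for unrestricted distributions. None of these bounds is $o(H)$ on the example above.

**Predicting long-term outcomes.** Zhang et al. (2026) bound the Bayesian regret under progressive feedback, using an informed Gaussian prior that links early and late outcomes. Tran et al. (2024) estimate long-term effects from short experiments when a Markov state is observed, and report severe bias when part of the state is hidden. Mixtures of geometric lifetimes (Fader and Hardie, 2007) and hidden Markov chains (Netzer et al., 2008) are standard models of customer behaviour.

**Techniques.** Several ingredients below are borrowed.

- The allocation rule is the inverse gap weighting of Abe and Long (1999). Its analysis by phases follows ideas of Gupta et al. (2019) and Simchi-Levi and Xu (2022).
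- Lemma 2(a) is a form of Turán's inequality for exponential sums (Turán, 1984; Nazarov, 1993). The Markov exponent needs the variance-sensitive refinement in Lemma 2(b).
- The main lower bound uses moment matching, which also produces the number $4n-2$ in the estimation of finite mixtures (Heinrich and Kahn, 2018). The atom at zero in our construction is modelled on a device of Wu and Yang (2016).

Adapting to an unknown model class can cost polynomial factors in other bandit problems (Locatelli and Carpentier, 2018). Here it does not.

## 3 Problem Formulation

### 3.1 The MAB-PR Problem

There are $N$ rounds and $K$ arms. We write $H$ for the stream length, called $T_{\max}$ by Agostini (2020), and assume $2\le K<H$. The agent knows $N$, $K$ and $H$, and pulls one arm per round.

A pull of arm $j$ draws a *bucket* $Z=(Z_1,\dots,Z_H)\in[0,1]^H$ from an unknown law $\nu_j$, independently of the past. If the pull occurs in round $i$, the *bin* $Z_m$ is revealed at the end of round $i+m-1$, together with the pull that produced it. Bins of one bucket may be dependent. Bounded prices can be absorbed into the bins by rescaling.

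For a sequence $x$ and an integer interval $I$, let $x_I$ be the average of $x$ over $I$. The *profile* of an arm is $\gamma_m=\mathbb E[Z_m]$. Its value is $\mu=\gamma_{[1,H]}$, the expected pull reward divided by $H$. Let $\mathsf T$ be the shift operator, $(\mathsf Tf)_m=f_{m+1}$.

**Definition 1 (Order).** *A real sequence $(f_m)_{m\ge1}$ has order $n$, with roots $\lambda=(\lambda_1,\dots,\lambda_n)\in\mathbb C^n$, if all $|\lambda_a|\le1$ and $\prod_{a=1}^n(\mathsf T-\lambda_a)f=0$. A profile has order $n$ if it extends to such a sequence.*

Roots may repeat, and order $n$ implies order $n+1$. Sums of $n$ decaying geometric sequences have order $n$, as do polynomials of degree below $n$. Every profile has order $H$, since it can be extended by zeros.

**Definition 2 (Hidden-state law).** *A bucket law has $n$ hidden states if it is generated as follows. An unobserved time-homogeneous Markov chain $S_1,S_2,\dots$ runs on $\{1,\dots,n,\dagger\}$, with an arbitrary initial law and with $\dagger$ absorbing. Given the chain, the bins are independent and the law of $Z_m$ depends only on $S_m$. In state $\dagger$ the bin is zero.*

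We index the two families by the exponents that they will produce.

**Definition 3 (Levels).** *For $n\ge1$, let $\mathcal C_{4n-1}$ be the set of laws whose profile has order $n$, and let $\mathcal C_{4n-2}$ be the set of laws with $n$ hidden states. The indices $2,3,6,7,10,11,\dots$ are called levels. For every integer $q\ge2$, put*
$$W_q=H\,(K/H)^{1/q}.$$

Different arms may have unrelated roots or chains. We make no assumption on mixing or on the separation of the roots.

#### 3.1.1 Performance measures

Let $\mu^*=\max_j\mu_j$ and $\Delta_j=\mu^*-\mu_j$. The pseudo-regret is $\mathfrak R_N=\sum_{i=1}^N\Delta_{a_i}$, where $a_i$ is the arm pulled in round $i$. The minimax regret at level $q$ is
$$\mathfrak R_N^*(q)=\inf_{\text{policies}}\ \sup_{\nu_1,\dots,\nu_K\in\mathcal C_q}\mathbb E[\mathfrak R_N].$$
Throughout, $L=\ln(4KN^4)$, and $c,C$ denote positive universal constants.

### 3.2 Modeling of Real-World Scenarios

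**Example 1 (Subscriptions).** Each customer belongs to one of $n$ unobserved types, and each type cancels with its own fixed probability per round. The bins equal one until cancellation and zero afterwards. This law is in $\mathcal C_{4n-2}$.

**Example 2 (Medical trial).** The mean health index of a patient is a constant plus two decaying exponentials. Individual trajectories may depend on their past in any way. This law is in $\mathcal C_{11}$.

## 4 Novel Algorithms

### 4.1 Overview

The policy PR-EX (Persistent Reward – EXtrapolation) keeps a working level $p$. It fits a model of that level to the bins seen so far, extrapolates the fit, and explores as if the level were correct. When no model fits the data, it moves to the next level. The table gives the waiting costs, up to logarithmic factors.

| Assumption on every arm | Waiting cost |
|---|---|
| One hidden state | $K^{1/2}H^{1/2}$ |
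| Profile of order one | $K^{1/3}H^{2/3}$ |
| Two hidden states | $K^{1/6}H^{5/6}$ |
| $n$ hidden states | $H(K/H)^{1/(4n-2)}$ |
| Profile of order $n$ | $H(K/H)^{1/(4n-1)}$ |
| None | $H$ |

### 4.2 PR-EX

We use two kinds of *test* on $[1,t]$.

- An *average test* is $\phi(x)=x_I$ for an interval $I\subseteq[1,t]$.
- An *increment test of length $\ell$* is $\phi(x)=x_J-x_I$, where $I,J\subseteq[1,t]$ both have length $\ell$ and $J$ immediately follows $I$.

There are at most $t^2$ tests. For a list of roots $\lambda$, define
$$v_\ell(\lambda)=\sum_a\Big(4\big(1-|\lambda_a|^\ell\big)+\frac3\ell\Big).$$

**Definition 4 (Fit).** *Suppose that the first $t$ bins of $s$ buckets are given, and let $\delta=\sqrt{L/s}$. Let $\hat\phi$ and $\hat\sigma_\phi^2$ be the empirical means of $\phi(Z)$ and $\phi(Z)^2$. A fit at level $p\in\{4k-2,4k-1\}$ is a sequence $f$ of order $k$, with roots $\lambda$, such that:*

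- *(F1) $|\phi(f)-\hat\phi|\le2\delta\hat\sigma_\phi+5\delta^2$ for every test;*
- *(F2) if $p$ is even, then $\hat\sigma_\phi\le\sqrt{v_\ell(\lambda)}+2\delta$ for every increment test, where $\ell$ is the length of the test.*

*The estimate given by the fit is $f_{[1,H]}$, clipped to $[0,1]$.*

Let $A\ge196$ be the universal constant of Lemma 3 below. Define
$$\epsilon_p(t)=\begin{cases}\min\big\{1,\ (AH/t)^{(p-1)/2}\sqrt{KL/t}\big\}&\text{if }t<H,\\[2pt] \min\big\{1,\ \sqrt{KL/t}\big\}&\text{if }t\ge H.\end{cases}$$

**Algorithm 1 (PR-EX).** Start with $p=2$, $t=K$ and $\hat\mu_j=0$ for all $j$. Repeat the following phase until round $N$.

1. Set $\hat\Delta_j=\max_i\hat\mu_i-\hat\mu_j$ and
$$s_j=\Big\lceil\frac tK\cdot\frac{\epsilon_p(t)}{\epsilon_p(t)+\hat\Delta_j}\Big\rceil.$$
2. Pull each arm $j$ exactly $s_j$ times. Then pull an arm with $\hat\Delta_j=0$ until the phase has lasted $2t$ rounds.
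3. Using only the first $s_j$ buckets of each arm from this phase, apply the first case that holds.
   - If $t\ge H$, set each $\hat\mu_j$ to the empirical mean of $Z_{[1,H]}$, and double $t$.
   - If every arm has a fit at level $p$ to its first $t$ bins, set each $\hat\mu_j$ to the estimate given by such a fit, and double $t$.
   - Otherwise the phase *fails*. Move $p$ to the next level, and keep $t$ and $\hat\mu$.
4. If at least $H$ rounds have elapsed in total, double $t$ while $t<H$.

Since $K$ divides $t$, we have $s_j\le t/K$. The buckets used in step 3 therefore start in the first half of the phase, and their first $\min\{t,H\}$ bins are available when needed.

#### PR-EX Theoretical Analysis

**Theorem 1.** *Let $q\in\{4n-2,4n-1\}$, and suppose that every arm is in $\mathcal C_q$. Then PR-EX satisfies*
$$\mathbb E[\mathfrak R_N]\le C\Big(\sqrt{KNL}+\min\big\{H,\ \theta_q\,L^{1/q}\,W_q\big\}\Big),$$
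*where $\theta_q=n$ for $q\ge3$ and $\theta_2=\ln H$. If $q\ge3$ and the policy is instead started at $p=q$, the bound holds with $\theta_q=1$.*

Every instance has some level, so the regret is always $O(\sqrt{KNL}+H)$.

The proof uses three lemmas. The first says that when all modes of a chain decay slowly, the block averages of a single bucket also change slowly.

**Lemma 1.** *If a law has $n$ hidden states, its profile has order $n$. The roots $\lambda$ can be chosen so that $\mathbb E[\phi(Z)^2]\le v_\ell(\lambda)$ for every $\ell$ and every increment test $\phi$ of length $\ell$.*

**Proof.** Let $P$ be the substochastic transition matrix on $\{1,\dots,n\}$, and let $\lambda$ list its eigenvalues. Let $g(x)$ be the mean bin in state $x$, and let $w$ be the initial law restricted to these states. Then $\gamma_m=w^\top P^{m-1}g$, and the first claim follows from the Cayley–Hamilton theorem.

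For $x\le n$, let $\psi(x)$ maximize $P_{xy}$ over $y\le n$, and put $\psi(\dagger)=\dagger$. By Hadamard's inequality,
$$|\det P|^2\le\prod_x\sum_yP_{xy}^2\le\prod_xP_{x\psi(x)}\le\min_xP_{x\psi(x)}.$$
Let $\phi(Z)=Z_J-Z_I$. The chain follows $\psi$ throughout $I\cup J$ with probability at least
$$|\det P|^{4\ell}=\prod_a|\lambda_a|^{4\ell}\ge1-4\sum_a\big(1-|\lambda_a|^\ell\big).$$

On this event the states form an orbit of $\psi$, whose preperiod and period add up to at most $n$. The sum of $g$ over either block is then within $n$ of $\ell$ times its average over the cycle. Hence $D=\mathbb E[\phi(Z)\mid S]$ satisfies $D^2\le|D|\le2n/\ell$ on this event, while $D^2\le1$ always.

Finally, $\operatorname{Var}(\phi(Z)\mid S)\le1/(2\ell)$. Adding the three contributions gives the bound. ∎

The second lemma is deterministic. Part (b) gains half a power because the leading extrapolation coefficient can be of full size only when the increments are known accurately.

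**Lemma 2.** *There is a universal $C_0\ge1$ with the following property. Let $u$ have order $d\ge2$, with roots $\lambda$. Let $d+1\le t\le H$ and $\kappa=H/t$. Suppose that $|u_I|\le\eta$ for every interval $I\subseteq[1,t]$.*

*(a) Then $|u_{[1,H]}|\le(C_0\kappa)^{d-1}\eta$.*

*(b) Suppose also that $\kappa\le t$, that $\kappa\eta^2\le1$, and that $|\phi(u)|\le\eta\sqrt{v_\ell(\lambda)}+\eta^2$ for every $\ell$ and every increment test of length $\ell$ on $[1,t]$. Then $|u_{[1,H]}|\le(C_0\kappa)^{d-3/2}\eta$.*

**Proof.** Write $x\lesssim y$ for $x\le C^dy$. Since $d-3/2\ge d/4$, such factors can be absorbed into $C_0$.

*Blocks.* Let $\ell=\lfloor t/(d+1)\rfloor\ge t/(3d)$. Write $H=r+B\ell$ with $0\le r<\ell$, so that $d+1\le B\le3d\kappa$. For $i\ge0$, let $y_i$ be the average of $u$ over $(r+i\ell,\ r+(i+1)\ell]$. The first $d$ blocks lie in $[1,t]$, so $|y_i|\le\eta$ for $i<d$. Moreover,
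$$|u_{[1,H]}|\le\eta+\kappa^{-1}\Big|\sum_{i<B}y_i\Big|.\tag{1}$$
Put $z_a=\lambda_a^\ell$. Since $\mathsf T-\lambda_a$ divides $\mathsf T^\ell-z_a$, we have $\prod_a(\mathsf T^\ell-z_a)u=0$, and hence $\prod_a(\mathsf T-z_a)y=0$.

*Expansion.* Let $h_m$ be the sum of all monomials of degree $m$ in its arguments. For any list $R$ of further arguments,
$$h_{m+1}(x,R)-h_{m+1}(x',R)=(x-x')\,h_m(x,x',R).\tag{2}$$
Applying (2) repeatedly to $h_{B-1}(1,z)=\sum_{i<B}z^i$ gives Newton's expansion
$$\sum_{i<B}z^i\equiv\sum_{a=1}^db_a\prod_{a'<a}(z-z_{a'})\quad\text{modulo }\prod_{a=1}^d(z-z_a),$$
where $b_a=h_{B-a}(1,z_1,\dots,z_a)$. Substituting $\mathsf T$ for $z$ yields
$$\sum_{i<B}y_i=\sum_{a=1}^db_aw_a,\qquad w_a=\Big(\prod_{a'<a}(\mathsf T-z_{a'})\,y\Big)_0.\tag{3}$$
Counting monomials gives $|b_a|\le\binom Ba\le e^{3d}\kappa^a$. Also $|w_a|\le2^{a-1}\eta$. Together with (1), these bounds prove (a).

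*The leading term.* In (3), the terms with $a<d$ contribute $\lesssim\kappa^{d-1}\eta$. For (b), it remains to show that $|b_dw_d|\lesssim\kappa^{d-1/2}\eta$.

Let $\rho=\max_a|1-z_a|\le2$. Apply (2) with $x=1$, with $x'$ a root $z_a$ attaining this maximum, and with $R$ the other $d-1$ roots. This gives
$$\rho|b_d|\le2\binom B{d-1}\lesssim\kappa^{d-1}.$$
Taking the geometric mean with $|b_d|\lesssim\kappa^d$, we get $\sqrt\rho\,|b_d|\lesssim\kappa^{d-1/2}$.

Since $\kappa\le t$, we have $v_\ell(\lambda)\le4d\rho+9d^2/\kappa$. Since also $\eta\le\kappa^{-1/2}$, every $i\le d-2$ satisfies
$$|y_{i+1}-z_1y_i|\le|y_{i+1}-y_i|+\rho\eta\lesssim\big(\sqrt\rho+\kappa^{-1/2}\big)\eta.$$
Applying the remaining $d-2$ factors gives $|w_d|\lesssim(\sqrt\rho+\kappa^{-1/2})\eta$. The two bounds on $b_d$ now give $|b_dw_d|\lesssim\kappa^{d-1/2}\eta$. ∎

The third lemma controls a fit even when its level is too low.

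**Lemma 3.** *Let $A=196\,C_0$ and $q\in\{4n-2,4n-1\}$. Take the first $t\le H$ bins of $s$ independent buckets from a law in $\mathcal C_q$. With probability at least $1-4t^2e^{-L}$, both of the following hold.*

*(i) A fit at level $q$ exists.*

*(ii) If $t\ge\max\{2n+1,\sqrt H\}$, the estimate $\hat\mu$ given by any fit at any level $p\le q$ satisfies*
$$|\hat\mu-\mu|\le(AH/t)^{(p+q-2)/4}\sqrt{L/s}.$$

**Proof.** Let $\sigma_\phi^2=\mathbb E[\phi(Z)^2]$, and note that $|\phi(Z)|\le1$. By Bernstein's inequality and a union bound, with the stated probability every test satisfies
$$|\hat\phi-\phi(\gamma)|\le\sqrt2\,\sigma_\phi\delta+\tfrac43\delta^2,\qquad|\hat\sigma_\phi^2-\sigma_\phi^2|\le\sqrt2\,\sigma_\phi\delta+\tfrac23\delta^2.$$
The second inequality implies $|\hat\sigma_\phi-\sigma_\phi|\le2\delta$. This is immediate if both numbers are at most $2\delta$, and otherwise follows on dividing by their sum. The first inequality then shows that $\gamma$ satisfies (F1). If $q$ is even, Lemma 1 shows that it also satisfies (F2). This proves (i).

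For (ii), put $\eta=14\delta$ and $\kappa=H/t$. If $\kappa\eta^2>1$, the claimed bound exceeds one, so assume $\kappa\eta^2\le1$.

Let $f$ be the fit, of order $k\le n$. Then $u=f-\gamma$ has order $d=n+k$, with the two lists of roots joined into one list $\lambda$. By (F1),
$$|\phi(u)|\le4\delta\hat\sigma_\phi+10\delta^2\le\eta.$$
If $p$ and $q$ are both odd, then $(p+q-2)/4=d-1$, and we apply Lemma 2(a).

Otherwise, (F2) holds for $f$ or for $\gamma$, and joining the lists only increases $v_\ell$. Every increment test therefore satisfies $|\phi(u)|\le4\delta\sqrt{v_\ell(\lambda)}+18\delta^2$. We apply Lemma 2(b), noting that $d-3/2\le(p+q-2)/4$.

In both cases the exponent is at least $1/2$, so $A$ absorbs the factor $14$. Clipping cannot increase the error. ∎

The exponent in (ii) is the average of $(p-1)/2$ and $(q-1)/2$, and this is why adaptation is possible. A policy whose level is too low explores too little, but its simpler fit amplifies noise less. The two effects cancel in (5) below.

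**Proof of Theorem 1.** Call a phase *short* if $t<H$, and *long* otherwise.

*Good event.* The sample sizes are fixed at the start of each phase. We apply Lemma 3 to each arm in each completed short phase. In completed long phases we apply Hoeffding's inequality, which gives $|\hat\mu_j-\mu_j|\le\sqrt{L/s_j}$.

All these conclusions hold except with probability $4KN^3e^{-L}=1/N$. The exceptional event contributes at most one to the expected regret, so we work on its complement. There $p$ never exceeds $q$, and the number $F$ of failed phases is at most $2n-1$. If the policy starts at $p=q$, then $F=0$.

*Accuracy of an update.* Write $\epsilon_p,\epsilon_q$ for $\epsilon_p(t),\epsilon_q(t)$, so that $\epsilon_p\le\epsilon_q$. We claim that each new estimate satisfies
$$|\hat\mu_j^{\rm new}-\mu_j|^2\le\epsilon_q(\epsilon_q+\hat\Delta_j).\tag{4}$$
This is trivial if $\epsilon_q=1$, so suppose $\epsilon_q<1$. In a short phase we then have $t>(AH/t)^{q-1}$, which implies $t\ge\max\{2n+1,\sqrt H\}$. Lemma 3 gives
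$$|\hat\mu_j^{\rm new}-\mu_j|^2\le\Big(\frac{AH}t\Big)^{\frac{p+q-2}2}\frac{KL}t\cdot\frac{\epsilon_p+\hat\Delta_j}{\epsilon_p}=\epsilon_p\epsilon_q\cdot\frac{\epsilon_p+\hat\Delta_j}{\epsilon_p},\tag{5}$$
and (4) follows. In a long phase the same computation holds without the power of $AH/t$.

*Contraction.* Define the current error
$$\beta=\max_j\big(|\hat\mu_j-\mu_j|-\Delta_j/4\big)\in[0,1].$$
Then $|\max_j\hat\mu_j-\mu^*|\le\beta$, and hence
$$\tfrac34\Delta_j-2\beta\le\hat\Delta_j\le\tfrac54\Delta_j+2\beta.\tag{6}$$
By (4), (6) and the inequality $\sqrt{xy}\le2x+y/8$,
$$|\hat\mu_j^{\rm new}-\mu_j|\le3\epsilon_q+\tfrac5{32}\Delta_j+\beta/4.$$
Thus $\beta^{\rm new}\le\beta/4+3\epsilon_q$. Put $\Phi=t\beta$ and $\omega(t)=t\epsilon_q(t)$. An update in step 3 doubles $t$, so it gives
$$\Phi^{\rm new}\le\Phi/2+6\omega(t).\tag{7}$$
A failure in step 3 leaves $\Phi$ unchanged.

*Regret of a phase.* Since $\epsilon_p\ge K/t$, we have $\sum_js_j\hat\Delta_j\le t\epsilon_p+K\le2\omega(t)$. By (6), the regret of a phase, whether complete or cut off at round $N$, is at most
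$$\tfrac43\cdot2\omega(t)+2t\cdot\tfrac83\beta\le3\omega(t)+6\Phi.\tag{8}$$

*Short phases.* Let $V$ be the sum of $\omega(t)$ over all $t=K2^r<H$ with $r\ge0$. Initially $\Phi\le K=\omega(K)\le V$. By (7), the successive values of $\Phi$, up to the end of step 3 of the last short phase and with one value for each $t$, sum to at most $14V$.

Each value of $t$ is used in at most $F+1$ phases, so by (8) the short phases cost at most $87(F+1)V$. They also cost at most $3H$, because each starts before $H$ rounds have elapsed and lasts less than $2H$.

*Long phases.* The first long phase has $t<2H$, and hence $\Phi\le2H$. If step 4 did not raise $t$ before this phase, we also have $\Phi\le14V$. If step 4 raised it from $t'$, then at most $2(F+1)t'$ rounds had elapsed, so $H\le2(F+1)t'$. In that case $\Phi\le4(F+1)t'\beta\le56(F+1)V$.

Every long phase that starts has $t\le2N$ and $\omega(t)\le\sqrt{KLt}$. Summing (7) and (8) over these phases, and adding the short ones, we obtain
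$$\mathbb E[\mathfrak R_N]\le C\big(\sqrt{KNL}+\min\{H,(F+1)V\}\big).$$

*Bounding $V$.* Put $W=AL^{1/q}W_q$. For $t<H$ we have $\epsilon_q(t)\le\min\{1,(W/t)^{q/2}\}$. If $q\ge3$, summing the geometric series on either side of $W$ gives $V\le6W$. If $q=2$, every term is at most $W$, so $V\le W\log_2H$. ∎

**Remark (Approximate order).** The bound for $q=4n-1$ is still attainable if each profile is only within $\sqrt{K/H}$, in the maximum norm, of a sequence $g$ of order $n$. Run PR-EX on the odd levels alone, and replace (F1) by $|\phi(f)-\hat\phi|\le2\delta$ for average tests.

In short phases $s_j<H/K$, so $\delta\ge\sqrt{K/H}$. By Hoeffding's inequality, $g$ is then a fit with the probability required in Lemma 3. Applying Lemma 2(a) to $f-g$ with $\eta=4\delta$ bounds the error of any fit by $5(C_0\kappa)^{d-1}\delta$. Thus the conclusions of Lemma 3 hold, and the rest of the proof is unchanged.

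### 4.3 PR-EX-SE

To obtain a logarithmic dependence on $N$, we combine PR-EX with Successive Elimination (Even-Dar et al., 2006). Initially all arms are active.

**Algorithm 2 (PR-EX-SE).** For $b=0,1,2,\dots$, do the following.

1. Pull each active arm $2^b$ times.
2. If $2^b<H$, play the next $H$ steps of one continuing run of PR-EX with horizon $N'=\min\{N,H\lceil\log_2H\rceil\}$. Otherwise, pull each active arm another $2^b$ times.
3. The buckets from step 1 are now complete. Remove each arm whose empirical value on them is more than $2\sqrt{L/2^b}$ below the best.

#### PR-EX-SE Theoretical Analysis

**Theorem 2.** *If every arm is in $\mathcal C_q$, then PR-EX-SE satisfies*
$$\mathbb E[\mathfrak R_N]\le C\Big(\sum_{j:\Delta_j>0}\frac L{\Delta_j}+\sqrt{KHL\ln H}+\min\big\{H,\ \theta_qL^{1/q}W_q\big\}\Big).$$

**Proof of Theorem 2.** PR-EX plays at most $N'$ steps. Each of its bins arrives no later than it is due on the subroutine's own clock, so Theorem 1 bounds its regret.

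By Hoeffding's inequality, with probability at least $1-1/N$ every empirical value in every batch $b$ is within $\sqrt{L/2^b}$ of its mean. On this event no optimal arm is removed, and arm $j$ is removed once $2^b>16L/\Delta_j^2$. Outside the subroutine, arm $j$ is therefore pulled at most $128L/\Delta_j^2$ times. ∎

## 5 Lower Bounds

**Theorem 3.** *For all $n,N\ge1$, all $2\le K<H$ and $q\in\{4n-2,4n-1\}$,*
$$\mathfrak R_N^*(q)\ge c\,\min\Big\{N,\ \sqrt{KN}+\frac{W_q}n+W_{n+1}\Big\}.$$

We use the following version of the standard two-point argument.

**Lemma 4.** *Let $1\le t\le\min\{N,H\}$ and $s=\lfloor3t/(2K)\rfloor$. Suppose that the value of $\nu^1$ exceeds that of $\nu^0$ by at least $\Delta$. Suppose also that the laws of the first $t$ bins of $s$ independent buckets under $\nu^0$ and $\nu^1$ are within total variation distance $1/6$. Then every policy has expected regret at least $t\Delta/24$ on some instance with arms in $\{\nu^0,\nu^1\}$.*

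**Proof.** Give every arm the law $\nu^0$. Some arm $j$ is pulled at most $t/K$ times in expectation during the first $t$ rounds. By Markov's inequality, it is pulled at most $s$ times with probability at least $1/3$.

Draw the buckets of each arm in advance. This event depends on arm $j$ only through the first $t$ bins of its first $s$ buckets. It therefore has probability at least $1/6$ after the law of arm $j$ is changed to $\nu^1$. On the event, at least $t-s\ge t/4$ pulls go to inferior arms. ∎

**Proof of Theorem 3.** It suffices to prove each of the three terms separately, capped at $N$.

*The term $\sqrt{KN}$.* A bucket that is all ones with probability $\mu$, and all zeros otherwise, has one hidden state. Such arms form an ordinary Bernoulli bandit, whose minimax regret is at least $c\min\{N,\sqrt{KN}\}$ (Auer et al., 2002).

This also settles every case in which the remaining terms are bounded by a universal constant. We may therefore assume that $H\ge2000$, and that each $t$ chosen below is at least one.

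*The term $W_{n+1}$.* We may assume $2n\le H$, because the classes grow with $n$ and $W_{\lfloor H/2\rfloor+1}\ge H/e$.

Under $\nu^1$, every bin is one. Under $\nu^0$, a chain moves through $1,\dots,n,\dagger$, advancing with probability $2n/H$ at each step, and pays one until it reaches $\dagger$. Its mean lifetime is $H/2$, so the values differ by at least $1/2$.

Under $\nu^0$, a zero occurs among the first $t$ bins with probability at most $\binom tn(2n/H)^n\le(2et/H)^n$. Take $t=\lfloor\min\{N,W_{n+1}/8\}\rfloor$. Then
$$s\,(2et/H)^n\le\tfrac3{16}(e/4)^n<\tfrac16,$$
and Lemma 4 applies.

*The term $W_q/n$: construction.* If $n\ge\ln H$, then $W_{n+1}\ge H/e$ and we are done. Assume therefore that $n<\ln H$, which implies $20n^2\le H$. Put
$$M=2n-2,\qquad\alpha=5/H,\qquad\alpha_i=\alpha(1+i^2)\le1\quad(0\le i\le M).$$
Let $G_i$ be the geometric law on $\{1,2,\dots\}$ with success probability $\alpha_i$. Let $U$ be a sum of independent variables with laws $G_0,\dots,G_M$. Since $\sum_{i\ge0}(1+i^2)^{-1}<5/2$, we have $\mathbb E[U]\le H/2$.

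The generating function of $G_i$ at $z$ is $\alpha_i/(\alpha_i+y)$, where $y=(1-z)/z$. Partial fractions in $y$ give
$$\operatorname{Law}(U)=\sum_ic_iG_i,\qquad c_i=\prod_{k\ne i}\frac{1+k^2}{k^2-i^2}.$$
Thus $\sum_ic_i=1$, the sign of $c_i$ is $(-1)^i$, and $c_0\ge1$.

To bound the coefficients, note first that
$$\prod_{k=0}^M(1+k^2)\le\frac{\sinh\pi}\pi\,(M!)^2\le4(M!)^2.\tag{9}$$
For $i\ge1$ we also have $\prod_{k\ne i}|k^2-i^2|=(M-i)!\,(M+i)!/2\ge(M!)^2/2$. Hence $c_0\le4$ and $|c_i|\le8/(1+i^2)$. It follows that $\Gamma=\sum_{i\text{ even}}c_i$ lies in $[1,8]$.

Define two probability laws for a lifetime $\Lambda$:
$$Q^0=\frac1\Gamma\sum_{i\text{ even}}c_iG_i,\qquad Q^1=\frac1\Gamma\Big(\delta_\infty+\sum_{i\text{ odd}}|c_i|G_i\Big),$$
where $\delta_\infty$ describes a customer who never leaves. Set $Z_m=\mathbb 1\{\Lambda\ge m\}$. Each law has $n$ customer types, as in Example 1, and
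$$Q^1-Q^0=\big(\delta_\infty-\operatorname{Law}(U)\big)/\Gamma.$$
The two profiles thus satisfy $\gamma^1_m-\gamma^0_m=\mathbb P(U<m)/\Gamma$. The values differ by at least $(1-\mathbb E[U]/H)/\Gamma\ge1/16$. For $n=2$, these are the offers of Section 2.1.

Now take
$$t=\Big\lfloor\min\Big\{N,\frac{W_q}{140n}\Big\}\Big\rfloor,\qquad x=2n\alpha t\le\tfrac1{14}(K/H)^{1/q}.$$
By (9), every $m\le t$ satisfies
$$\mathbb P(U=m)\le\binom{m-1}M\prod_i\alpha_i\le4\alpha(\alpha t)^MM!\le4\alpha x^M.$$
Hence $\mathbb P(U\le t)\le\zeta$, where $\zeta=4x^{M+1}<1/2$. Since $(1-\alpha)^t\ge1/2$ and $c_0\ge1$, we also have
$$Q^0(\Lambda=m)\ge\frac\alpha{2\Gamma}\quad(m\le t),\qquad Q^0(\Lambda>t)\ge\frac1{2\Gamma}.\tag{10}$$

*The case $q=4n-2$.* Let $\nu^0,\nu^1$ be the bucket laws just defined. The first $t$ bins are a function of $\min\{\Lambda,t+1\}$. By (10), the $\chi^2$-divergence of their law under $\nu^1$ from their law under $\nu^0$ is at most
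$$t\cdot\frac{2(4\alpha x^M)^2}\alpha+2\zeta^2\le64x^{2M+1}=64x^{q-1}.$$

*The case $q=4n-1$.* We halve the two profiles and hide their early difference in a single random sign $\xi$. Under $\nu^b$, for $b\in\{0,1\}$, let $\mathbb E[\xi]=2b\zeta$ and
$$Z_m=\begin{cases}\dfrac{\gamma^0_m}2+\xi\,\dfrac{\mathbb P(U<m)}{4\Gamma\zeta}&\text{if }m\le t,\\[8pt] \gamma^b_m/2&\text{if }m>t.\end{cases}$$
By (10), the bins lie in $[0,1]$. The profile of $\nu^b$ is $\gamma^b/2$, which has order $n$, and the values differ by at least $1/32$.

The first $t$ bins are the same function of $\xi$ under both laws. Their $\chi^2$-divergence is therefore at most $4\zeta^2=64x^{2M+2}=64x^{q-1}$.

*Conclusion.* In both cases, the Kullback–Leibler divergence for $s$ buckets is at most
$$\frac{3t}{2K}\cdot64x^{q-1}\le\frac{96}{140\cdot14}<\frac1{18}.$$
Pinsker's inequality bounds the total variation distance by $1/6$, and Lemma 4 gives regret at least $t/768$. ∎

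**Corollary 1 (Minimax rates).** *For every level $q$ and all $2\le K<H$, the minimax regret $\mathfrak R_N^*(q)$ equals*
$$\min\big\{N,\ \sqrt{KN}+H(K/H)^{1/q}\big\}$$
*up to factors that are polylogarithmic in $NH$ and independent of $q$. PR-EX attains this rate for all levels simultaneously.*

**Proof.** Combine Theorems 1 and 3 with the trivial bound $\mathfrak R_N\le N$. If $n<\ln H$, the factors $n$ and $1/n$ are logarithmic. Otherwise, both $W_q$ and $W_{n+1}$ lie in $[H/e,H]$. ∎

The waiting term exceeds $\sqrt{KN}$ for all $N<W_q^2/K$, a range that can extend far beyond $H$. For two arms and two hidden states, it extends to $N$ of order $H^{5/3}$.

A policy that reads a bucket only after $H$ rounds learns nothing during the first $H$ rounds. Its worst-case regret is at least $\min\{N,H\}/2$, even on $\mathcal C_2$. The next result says when partial information improves on this by more than a constant factor.

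**Corollary 2 (Threshold).** *Fix $K$, and let $H\to\infty$ with $H\le N\le H^{3/2}$. Let $n$ depend on $H$, and let $q\in\{4n-2,4n-1\}$. Then $\mathfrak R_N^*(q)=o(H)$ if and only if $n=o(\ln H)$.*

**Proof.** Here $L=O(\ln H)$ and $\sqrt{KNL}=o(H)$. If $n=o(\ln H)$, then $(KL/H)^{1/q}\to0$, so PR-EX started at level $q$ has regret $o(H)$. The extra logarithm at $q=2$ does not affect this conclusion.

Conversely, suppose that $n\ge a\ln H$ along a subsequence, for some $a>0$. Then $W_{n+1}\ge e^{-1/a}H$ along it, and Theorem 3 gives regret of order $H$. ∎

## 6 Conclusions

The order of the profile determines, up to logarithmic factors, what partial information is worth in the worst case. At bounded order it reduces the waiting cost by a power of $H/K$. Hidden Markov structure improves that power, and from logarithmic order onwards the gain is at most a constant. An agent can obtain these rates without knowing which case it faces.

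The analysis covers stationary arms and the pull reward. It does not cover the normalized pull reward of Agostini (2020), which divides by a random duration. Finding a fit is a nonconvex feasibility problem in $O(n)$ real variables, and we do not give an efficient method for it. For $q\ge3$, a factor of at most $O(n^2L^{1/q})$ separates the waiting terms of Theorems 1 and 3. Natural next steps are an efficient fit, adaptation to an unknown amount of misspecification, and extensions to side information.

## Bibliography

N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

A. Agostini. *Multi-Armed Bandit with Persistent Reward*. Master's thesis, Politecnico di Milano, academic year 2019–2020.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

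E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

P. S. Fader and B. G. S. Hardie. How to project customer retention. *Journal of Interactive Marketing*, 21(1), 2007.

A. Gupta, T. Koren, and K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. *COLT*, 2019.

P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46(6A), 2018.

P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.

T. Lancewicki, S. Segal, T. Koren, and Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*, 2021.

A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. *COLT*, 2018.

F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 5(4), 1993.

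O. Netzer, J. M. Lattin, and V. Srinivasan. A hidden Markov model of customer relationship dynamics. *Marketing Science*, 27(2), 2008.

G. Romano, A. Agostini, F. Trovò, N. Gatti, and M. Restelli. Multi-armed bandit problem with temporally-partitioned rewards: When partial feedback counts. *IJCAI*, 2022.

O. Schlisselberg, I. Cohen, T. Lancewicki, and Y. Mansour. Delay as payoff in MAB. arXiv:2408.15158, 2024.

D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 47(3), 2022.

A. Tran, A. Bibaut, and N. Kallus. Inferring the long-term causal effects of long-term treatments from short-term experiments. *ICML*, 2024.

P. Turán. *On a New Method of Analysis and Its Applications*. Wiley, 1984.

R. C. van den Broek, R. Litjens, T. Sagis, L. Siecker, N. Verbeeke, and P. Gajane. Multi-armed bandits with generalized temporally-partitioned rewards. arXiv:2303.00620, 2023.

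Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62(6), 2016.

K. W. Zhang, T. Baldwin-McDonald, K. Ciosek, L. Maystre, and D. Russo. Impatient bandits: Optimizing for the long-term without delay. *JMLR*, 27, 2026.
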